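# Replacing a Few Particles: A Direct Convergence Proof for Deep Repulsive Langevin Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Wild, Ghalebikesabi, Sejdinovic and Knoblauch (2023): the members of a deep repulsive Langevin ensemble converge in law to the global minimiser of a generalised variational objective. The proof compares the ensemble with a copy in which a fraction $\varepsilon$ of the particles is replaced by fresh samples. Convexity makes the replacement gain an amount of order $\varepsilon$, and a change of measure hides it at a cost of order $o(\varepsilon)$. No nonlinear process, ergodic theorem, Fokker–Planck equation, log-Sobolev inequality or optimality condition is used. Convergence holds in total variation as ensemble size and training time grow at arbitrary relative speeds. Non-convex potentials and strong repulsion are allowed, and existence and uniqueness of the minimiser come out of the same argument.

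## 1 Introduction

An ensemble of trained models expresses uncertainty through the spread of its members. To interpret that spread, one needs to know which distribution the members are drawn from. Wild et al. (2023) address this question by deriving ensemble methods from optimisation problems over probability measures. Their main result, Theorem 2 in their paper, concerns the **deep repulsive Langevin ensemble (DRLE)**. It says that each member converges in law to the global minimiser $Q^*$ as ensemble size and training time tend to infinity.

Their proof passes through a nonlinear McKean–Vlasov process. Convergence to its invariant measure is quoted from Veretennikov (2006). A compactness argument then produces $Q^*$, and Wasserstein calculus identifies it with the invariant measure. When the drift is contractive, the ergodic step can be carried out by synchronous coupling (Malrieu, 2001), but that argument fails for potentials with several wells.

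A second route comes from the theory of mean-field Langevin dynamics (Nitanda et al., 2022; Chizat, 2022). Chen et al. (2022) treat finitely many particles by means of a defective log-Sobolev inequality; see also Suzuki et al. (2023). The shortest version we know is that of Nitanda et al. (2025). It combines a log-Sobolev inequality for the one-particle conditional distributions, entropy dissipation along the Fokker–Planck equation, and the first-order condition at $Q^*$. Log-Sobolev inequalities for the whole ensemble are studied by Wang (2024), Chewi et al. (2024) and Monmarché (2026).

Our contribution is a proof that needs none of these ingredients. It keeps the convexity on which the second route is built, and replaces the analytic theory by one coupling. The tools are Itô's formula, Girsanov's theorem, invariance of the Gibbs measure of an ordinary Langevin diffusion, and elementary properties of the Kullback–Leibler divergence.

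Section 2 sets up the problem, Section 3 explains the replacement argument, and Section 4 states the theorem and compares the proofs. The complete proof is in Appendices A–D. Appendix E discusses the assumptions.

## 2 The objective and the ensemble

Let $\ell:\mathbb R^J\to\mathbb R$ be a loss that is bounded below, and let $P$ be a probability measure with positive density $p$. Let $\kappa$ be a symmetric positive semi-definite $C^1$ kernel with $\int\sqrt{\kappa(x,x)}\,dP(x)<\infty$. For $\lambda_1\ge0$ and $\lambda_2>0$, the objective on $\mathcal P(\mathbb R^J)$ is
$$
L(Q):=\int\ell\,dQ+\frac{\lambda_1}{2}\operatorname{MMD}(Q,P)^2+\lambda_2\operatorname{KL}(Q,P).\tag{1}
$$
Here $\operatorname{MMD}(Q,P)^2=\iint\kappa\,d(Q-P)\,d(Q-P)$, and we set $L(Q)=\infty$ if $\int\sqrt{\kappa(x,x)}\,dQ(x)=\infty$.

The potential $V:=\ell-\lambda_1\int\kappa(\cdot,y)\,dP(y)-\lambda_2\log p$ is taken to be $C^1$. For $x,y\in\mathbb R^J$ and a configuration $\theta=(\theta_1,\dots,\theta_N)$, put
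$$
b(x,y):=-\nabla V(x)-\lambda_1\nabla_1\kappa(x,y),\qquad \bar b(x,\theta):=\frac1N\sum_{j=1}^N b(x,\theta_j).
$$
DRLE starts from $N$ independent samples of an arbitrary $Q_0\in\mathcal P_2(\mathbb R^J)$ and follows
$$
d\theta_n=\bar b(\theta_n,\theta)\,dt+\sqrt{2\lambda_2}\,dB_n,\qquad n=1,\dots,N,\tag{2}
$$
with independent Brownian motions $B_n$. We write $Q^{n,N}(T)$ for the law of $\theta_n(T)$.

**Drift assumptions.** We assume the following for all $x,x',y,y'\in\mathbb R^J$.

- **(A1) Regularity.** For some $K\ge0$,
$$\langle b(x,y)-b(x',y),x-x'\rangle\le K|x-x'|^2,\qquad |b(x,y)-b(x,y')|\le K|y-y'|.$$
- **(A2) Confinement.** For some $c\ge0$ and some continuous $\psi$ with $\psi(x)\to\infty$ as $|x|\to\infty$,
$$\langle b(x,y),x\rangle\le c|x|\big(|y|-|x|\big)-\psi(x).$$

Neither $K$ nor $c$ has to be small. The main case is $c=0$; the extra term accommodates unbounded kernels. By (A1), the drift of (2) is continuous and one-sided Lipschitz. Hence (2) has a unique non-explosive strong solution, and its particles are exchangeable.

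### 2.1 One free energy for measures and ensembles

Dividing (1) by $\lambda_2$, rescaling time and absorbing constants into $\ell$ and $\kappa$, we may take $\lambda_1=\lambda_2=1$. We do so in all proofs.

Let $\phi(x):=\kappa(x,\cdot)-\kappa(0,\cdot)$, an element of the reproducing kernel Hilbert space of $\kappa$. Writing $x_s=y+s(x-y)$, we have by (A1)
$$
\|\phi(x)-\phi(y)\|^2=\int_0^1\big\langle\nabla_1\kappa(x_s,x)-\nabla_1\kappa(x_s,y),\,x-y\big\rangle\,ds\le K|x-y|^2.\tag{3}
$$
The function $e^{-V-\kappa(\cdot,0)}$ has logarithmic gradient $b(\cdot,0)$, so by (A2) it decays faster than any power of $|x|$. Normalise it to a probability measure $R$. For a measure $Q$ and a random configuration $X=(X_1,\dots,X_N)$, define the non-negative **free energies**
$$
\begin{aligned}
F(Q)&:=\operatorname{KL}(Q,R)+\frac12\Big\|\int\phi\,dQ\Big\|^2,\\
F_N(X)&:=\frac1N\operatorname{KL}\big(\operatorname{Law}X,R^{\otimes N}\big)+\frac12\,\mathbb E\Big\|\frac1N\sum_n\phi(X_n)\Big\|^2,
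\end{aligned}
$$
with $F(Q)=\infty$ if $\|\phi\|$ is not $Q$-integrable. Expanding the square shows that $F$ equals $L$ up to an additive constant. Likewise,
$$
NF_N(X)=\operatorname{KL}(\operatorname{Law}X,\Pi)+\text{const},\qquad
d\Pi\propto\exp\Big(-\frac1{2N}\Big\|\sum_n\phi(x_n)\Big\|^2\Big)\,dR^{\otimes N}.\tag{4}
$$
The drift of (2) is the logarithmic gradient of the density of $\Pi$. Thus (2) is an ordinary Langevin diffusion on $\mathbb R^{JN}$, and it leaves $\Pi$ invariant (see e.g. Bakry et al., 2014).

## 3 Descent through particle replacement

Fix any competitor $Q\in\mathcal P_2(\mathbb R^J)$ with $F(Q)<\infty$. We will show that the ensemble eventually does at least as well as $Q$. For $t\ge0$ and $\varepsilon\in(0,1]$, consider the following modification of $\theta(t)$, which is used only in the analysis.

**Step 1:** Draw $\eta_1,\dots,\eta_N\sim Q$ and flags $\xi_1,\dots,\xi_N\sim\operatorname{Bernoulli}(\varepsilon)$, independently of each other and of the ensemble.

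**Step 2:** Replace the flagged particles: $Y_n:=(1-\xi_n)\theta_n(t)+\xi_n\eta_n$.

Throughout, $C$ denotes constants that may depend on $Q$ but not on $N$, $t$ or $\varepsilon$.

**What the replacement gains.** By convexity (Appendix B),
$$
F_N(Y)\le(1-\varepsilon)F_N(\theta(t))+\varepsilon F(Q)+C\varepsilon/N,\tag{5}
$$
where the first term on the right is absent if $\varepsilon=1$. The entropy part of (5) is an inequality of the type due to Han (1978). The same convexity is central to Chen et al. (2022) and Nitanda et al. (2025).

**What it costs to hide.** One unit of time later, the true ensemble has nearly caught up with the modified one (Appendix C):
$$
F_N(\theta(t+1))\le F_N(Y)+C\varepsilon\big(\omega(\varepsilon)+1/N\big).\tag{6}
$$
Here $\omega$ is bounded, does not depend on $N$ or $t$, and satisfies $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

To prove (6), we steer each replaced particle onto the trajectory of the original one, as in the coupling by change of measure of Arnaudon et al. (2006). Done directly, this costs order $\varepsilon$, which may exceed the gain in (5). We therefore correlate the flags with the Brownian motions, so that the flagged particles tend to be those whose noise does the steering anyway. The leftover drift is of order $\varepsilon$, and Girsanov's theorem charges only for its square.

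The correlation is produced by the two-state filtering equation (Wonham, 1965). That rare signals are detectable only at second order is familiar from covert communication (Bash et al., 2013). We are not aware of an earlier use of these ideas to obtain (6).

## 4 Convergence to the global minimiser

Combining (5) and (6) gives a linear recursion for the free energy. Iterating it (Appendix D) proves the theorem.

**Theorem 1.** *Assume (A1) and (A2), and let $Q_0\in\mathcal P_2(\mathbb R^J)$. Then $L$ has a unique minimiser $Q^*$ over $\mathcal P(\mathbb R^J)$, and $Q^*\in\mathcal P_2(\mathbb R^J)$. For each $n$,*
$$
Q^{n,N}(T)\longrightarrow Q^*\ \text{ in total variation}\qquad\text{and}\qquad L\big(Q^{n,N}(T)\big)\longrightarrow L(Q^*)
$$
*as $\min(N,T)\to\infty$. In particular, $Q^{n,N}(T)\overset{\mathcal D}{\longrightarrow}Q^*$.*

No relation between $N$ and $T$ is imposed, so both orders of taking limits are included. The initial law may be singular. Finiteness of the second moment of $Q^*$, which Wild et al. assume, is part of the conclusion.

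The table records what each proof relies on.

| | Wild et al. (2023) | Chen et al. (2022), Nitanda et al. (2025) | This paper |
|---|---|---|---|
| Source of long-time convergence | cited nonlinear ergodic theorem | uniform log-Sobolev inequality, assumed or cited | the coupling in Appendix C |
| Fokker–Planck or Wasserstein calculus | used | used | not used |
| First-order condition at $Q^*$ | used | used | not used |
| Existence of $Q^*$ | proved separately | proved separately or assumed | a by-product |

Once its inputs are granted, the calculation of Nitanda et al. (2025) is also brief. The simplification here is that those inputs no longer have to be established. Indeed, Theorem 1 covers examples in which the log-Sobolev inequality is false (Appendix E).

Like the theorem of Wild et al., our result is asymptotic. Where the log-Sobolev route applies, it also gives an exponential rate, which we do not recover.

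## 5 Conclusion

Convergence of DRLE follows from two estimates. Replacing a few particles moves the free energy towards that of any competitor, and the dynamics can imitate this replacement at a cost of smaller order. The argument never needs to know the form of the minimiser, which suits generalised variational objectives whose solutions are only defined implicitly.

## References

Arnaudon, M., Thalmaier, A. and Wang, F.-Y. (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130, 223–233.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

Bash, B. A., Goeckel, D. and Towsley, D. (2013). Limits of reliable communication with low probability of detection on AWGN channels. *IEEE J. Sel. Areas Commun.* 31, 1921–1930.

Chen, F., Ren, Z. and Wang, S. (2022). Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.

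Chewi, S., Nitanda, A. and Zhang, M. S. (2024). Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. Preprint.

Chizat, L. (2022). Mean-field Langevin dynamics: exponential convergence and annealing. arXiv:2202.01009.

Cormier, Q. (2022). On the stability of the invariant probability measures of McKean–Vlasov equations. arXiv:2201.11612.

Han, T. S. (1978). Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control* 36, 133–156.

Malrieu, F. (2001). Logarithmic Sobolev inequalities for some nonlinear PDE's. *Stochastic Process. Appl.* 95, 109–132.

Monmarché, P. (2026). Equivalence between $N$-particle log-Sobolev inequalities and non-linear Łojasiewicz inequalities for a class of mean field systems. arXiv:2609.06574.

Nitanda, A., Wu, D. and Suzuki, T. (2022). Convex analysis of the mean field Langevin dynamics. *AISTATS*.

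Nitanda, A., Lee, A., Tan, D. X. K., Sakaguchi, M. and Suzuki, T. (2025). Propagation of chaos for mean-field Langevin dynamics and its application to model ensemble. arXiv:2502.05784.

Suzuki, T., Wu, D. and Nitanda, A. (2023). Convergence of mean-field Langevin dynamics: time and space discretization, stochastic gradient, and variance reduction. arXiv:2306.07221.

Veretennikov, A. Yu. (2006). On ergodic measures for McKean–Vlasov stochastic equations. In *Monte Carlo and Quasi-Monte Carlo Methods 2004*, 471–486. Springer.

Wang, S. (2024). Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. arXiv:2408.03283.

Wild, V. D., Ghalebikesabi, S., Sejdinovic, D. and Knoblauch, J. (2023). A rigorous link between deep ensembles and (variational) Bayesian methods. *NeurIPS*. arXiv:2305.15027.

Wonham, W. M. (1965). Some applications of stochastic differential equations to optimal nonlinear filtering. *SIAM J. Control* 2, 347–369.

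## Appendix A. Tails of the particles

In this section, we show that no second moment escapes to infinity.

**Lemma 1.** *The variables $|\theta_1(T)|^2$, for $N\ge1$ and $T\ge0$, are uniformly integrable.*

*Proof.* Fix $T\ge0$ and $A>0$. For $t\le T$ and $w\ge0$, put
$$
\Lambda:=A+T-t,\qquad h:=\frac{w}{\Lambda+w},\qquad g(t,w):=wh^2 .
$$
With primes denoting derivatives in $w$,
$$
\partial_tg=2h^3,\qquad g'=3h^2-2h^3\in[h^2,3h^2],\qquad wg''=6h^2(1-h)^2 .
$$
In particular, $g'$ increases with $w$, and $\partial_tg+4wg''\le26g'$. Write $g'_n:=g'(t,|\theta_n|^2)$. By Itô's formula and (A2), the drift of $\frac1N\sum_ng(t,|\theta_n|^2)$ is at most
$$
\frac2N\sum_n g'_n\big(J+13-\psi(\theta_n)\big)+\frac{2c}{N^2}\sum_{n,j}g'_n|\theta_n|\big(|\theta_j|-|\theta_n|\big).
$$
The double sum is non-positive: pair $(n,j)$ with $(j,n)$ and use that $r\mapsto rg'(t,r^2)$ is increasing. A term of the first sum is positive only if $\theta_n$ lies in the compact set $\{\psi\le J+13\}$, where $g'_n\le3|\theta_n|^4/\Lambda^2\le C/\Lambda^2$. So the drift is at most $C/\Lambda^2$, with $C$ independent of $A$ and $T$, and its integral over $[0,T]$ is at most $C/A$.

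We have $g\ge0$, and $g(T,w)\ge w/4$ for $w\ge A$. Localisation and Fatou's lemma therefore give
$$
\frac14\,\mathbb E\Big[|\theta_1(T)|^2\,\mathbf 1\{|\theta_1(T)|^2\ge A\}\Big]\le\int\frac{|x|^6}{(A+|x|^2)^2}\,dQ_0(x)+\frac CA .
$$
The right side does not depend on $N$ or $T$, and tends to $0$ as $A\to\infty$ by dominated convergence. ∎

In the setting of Section 3, define
$$
z_n:=e^K|\eta_n-\theta_n(t)|,\qquad \omega(\varepsilon):=\sup_{N,t}\,\mathbb E\Big[z_1^2\min\big(1,\varepsilon e^{z_1^2}\big)\Big].
$$
For every $A>0$ we have $\omega(\varepsilon)\le\varepsilon Ae^A+\sup_{N,t}\mathbb E[z_1^2\mathbf 1\{z_1^2>A\}]$. The variables $z_1^2$ are uniformly integrable, by Lemma 1 and because $Q\in\mathcal P_2(\mathbb R^J)$. Hence
$$
\mathbb Ez_1^2\le\omega(1)<\infty,\qquad \varepsilon\,\mathbb Ez_1^2\le\omega(\varepsilon),\qquad \lim_{\varepsilon\to0}\omega(\varepsilon)=0.\tag{7}
$$

## Appendix B. The gain from replacement

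We use the chain rule
$$
\operatorname{KL}\big(\operatorname{Law}X,R^{\otimes N}\big)=\sum_n\mathbb E\operatorname{KL}\big(\operatorname{Law}(X_n\mid X_{<n}),R\big).
$$
Because $\operatorname{KL}(\cdot,R)$ is convex, each term can only increase if we condition on more.

**Lemma 2.** *We have $F(Q^{n,N}(t))\le F_N(\theta(t))$, and (5) holds.*

*Proof.* Write $X=\theta(t)$. For the first claim, drop the conditioning in the chain rule and apply Jensen's inequality to the squared norm.

For (5), apply the chain rule to $Y$, and enlarge the conditioning from $Y_{<n}$ to $(X_j,\eta_j,\xi_j)_{j<n}$. The conditional law of $Y_n$ becomes $(1-\varepsilon)\operatorname{Law}(X_n\mid X_{<n})+\varepsilon Q$. By convexity,
$$
\operatorname{KL}\big(\operatorname{Law}Y,R^{\otimes N}\big)\le(1-\varepsilon)\operatorname{KL}\big(\operatorname{Law}X,R^{\otimes N}\big)+\varepsilon N\operatorname{KL}(Q,R).
$$
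Given $X$, the vector $\frac1N\sum_n\phi(Y_n)$ has mean $(1-\varepsilon)\frac1N\sum_n\phi(X_n)+\varepsilon\int\phi\,dQ$. Its summands are conditionally independent. By (3) and (7), its expected conditional variance is therefore at most
$$
\frac1{N^2}\sum_n\mathbb E\|\phi(Y_n)-\phi(X_n)\|^2\le\frac{K\varepsilon}{N}\,\mathbb Ez_1^2\le \frac{C\varepsilon}N .
$$
Convexity of the squared norm now gives
$$
\mathbb E\Big\|\frac1N\sum_n\phi(Y_n)\Big\|^2\le(1-\varepsilon)\,\mathbb E\Big\|\frac1N\sum_n\phi(X_n)\Big\|^2+\varepsilon\Big\|\int\phi\,dQ\Big\|^2+\frac{C\varepsilon}N .
$$
Together with the entropy bound, this is (5). ∎

## Appendix C. Hiding the replacement

We first recall what an additional drift costs. The bound is standard, and we include its proof.

**Lemma 3.** *Let $W$ be a Brownian motion for a filtration $(\mathcal F_s)$, and let $Y$ be an adapted solution on $[0,1]$ of*
$$dY_n=\big(\bar b(Y_n,Y)+r_n\big)\,ds+\sqrt2\,dW_n,\qquad n=1,\dots,N.$$
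*Suppose that $r$ is progressively measurable and bounded by a finite $\mathcal F_0$-measurable variable. Then*
$$
F_N(Y(1))\le F_N(Y(0))+\frac1{4N}\sum_n\mathbb E\int_0^1|r_n|^2\,ds .
$$

*Proof.* Let $S$ be the time-one transition operator of (2), and put $G:=\exp\big(-\frac1{\sqrt2}\int_0^1r\cdot dW-\frac14\int_0^1|r|^2ds\big)$. For bounded measurable $f$, Girsanov's theorem gives $\mathbb E[Ge^{f(Y(1))}\mid\mathcal F_0]=(Se^f)(Y(0))$. By Jensen's inequality,
$$
\mathbb Ef(Y(1))\le\mathbb E\log (Se^f)(Y(0))+\frac14\,\mathbb E\int_0^1|r|^2ds .
$$
Recall that $\operatorname{KL}(\mu,\Pi)=\sup_f\{\int f\,d\mu-\log\int e^fd\Pi\}$, the supremum being over bounded measurable $f$. By this formula and the invariance of $\Pi$, the first term on the right is at most $\operatorname{KL}(\operatorname{Law}Y(0),\Pi)+\log\int e^fd\Pi$. Subtract $\log\int e^fd\Pi$, take the supremum over $f$, and use (4). ∎

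The next lemma is the heart of the proof.

**Lemma 4.** *Inequality (6) holds.*

*Proof.* Write $X(s):=\theta(t+s)$ for $s\in[0,1]$, and let $B$ now denote the Brownian motion driving $X$. Let $\mathcal F_s$ be generated by $X(0)$, $\eta$, $\xi$ and the path of $B$ up to time $s$.

**Step 1: Steer the replaced particles back.** For every $n$, solve on $[0,1)$ the ordinary differential equation
$$
\dot\Delta_n=\bar b(X_n+\Delta_n,X)-\bar b(X_n,X)-u_n,\qquad u_n:=\frac{\Delta_n}{1-s},\qquad\Delta_n(0)=\eta_n-X_n(0).
$$
By (A1), it has a unique solution, which is adapted and satisfies $\frac d{ds}|\Delta_n|^2\le2\big(K-\frac1{1-s}\big)|\Delta_n|^2$. Hence
$$
|\Delta_n(s)|\le(1-s)z_n,\qquad|u_n(s)|\le z_n .
$$
Put $Y_n(s):=X_n(s)+\xi_n\Delta_n(s)$, extended continuously to $s=1$. Then $Y(0)$ is the configuration $Y$ of Section 3, we have $Y(1)=X(1)$, and
$$
dY_n=\big(\bar b(Y_n,X)-\xi_nu_n\big)\,ds+\sqrt2\,dB_n.\tag{8}
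$$

**Step 2: Correlate the flags with the noise.** If $\varepsilon=1$, set $\alpha_n\equiv1$ and $M\equiv1$. Otherwise, let
$$
d\alpha_n=\frac1{\sqrt2}\,\alpha_n(1-\alpha_n)\,u_n\cdot dB_n,\qquad\alpha_n(0)=\varepsilon,
$$
and
$$
M:=\prod_n\Big(\xi_n\frac{\alpha_n}{\varepsilon}+(1-\xi_n)\frac{1-\alpha_n}{1-\varepsilon}\Big).
$$
The equation for $\alpha_n$ has a unique strong solution, because $a\mapsto a(1-a)$ is Lipschitz on $[0,1]$ and $|u_n|\le z_n$. The solution stays in $(0,1)$, since $\alpha_n$ and $1-\alpha_n$ are positive multiples of stochastic exponentials. By Itô's product rule,
$$
dM=\frac M{\sqrt2}\sum_n(\xi_n-\alpha_n)\,u_n\cdot dB_n .
$$
So $M$ is a bounded positive martingale with $M(0)=1$. Define $d\tilde{\mathbb P}:=M(1)\,d\mathbb P$. This change of measure preserves two laws:

- (i) The law of $(X(0),\eta,\xi)$ is unchanged, because these variables are $\mathcal F_0$-measurable and $M(0)=1$.
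- (ii) The law of $(X(0),\eta,B)$ is unchanged. Indeed, $X$, $u$ and $\alpha$ are functions of this triple, which is independent of $\xi$ under $\mathbb P$. Averaging $M(1)$ over $\xi$ therefore gives $\prod_n\big(\alpha_n(1)+1-\alpha_n(1)\big)=1$.

Thus, under $\tilde{\mathbb P}$, the configuration $Y(0)$ still has the law of $Y$, and $Y(1)=X(1)$ still has the law of $\theta(t+1)$.

**Step 3: Bound the remaining drift.** By Girsanov's theorem, $dW_n:=dB_n-\frac1{\sqrt2}(\xi_n-\alpha_n)u_n\,ds$ defines an $(\mathcal F_s)$-Brownian motion under $\tilde{\mathbb P}$. Substituting into (8) cancels the term $\xi_nu_n$ and leaves
$$
dY_n=\big(\bar b(Y_n,Y)+r_n\big)\,ds+\sqrt2\,dW_n,\qquad r_n:=\bar b(Y_n,X)-\bar b(Y_n,Y)-\alpha_nu_n .
$$
By (A1),
$$
|r_n|\le\frac KN\sum_j\xi_jz_j+\alpha_nz_n .
$$
The first term has the same law under $\tilde{\mathbb P}$ as under $\mathbb P$ by (i), and the second by (ii). We may therefore estimate each under $\mathbb P$. Since $\xi$ is independent of $z$,
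$$
\mathbb E\Big(\frac1N\sum_j\xi_jz_j\Big)^2\le\Big(\varepsilon^2+\frac\varepsilon N\Big)\mathbb Ez_1^2 .
$$
As $\alpha_n$ is a martingale in $[0,1]$, we have $\mathbb E[\alpha_n^2\mid\mathcal F_0]\le\varepsilon$. As $d\langle\alpha_n\rangle\le z_n^2\alpha_n^2\,ds$, Grönwall's lemma also gives $\mathbb E[\alpha_n^2\mid\mathcal F_0]\le\varepsilon^2e^{z_n^2}$. Hence $\mathbb E[\alpha_n^2z_n^2]\le\varepsilon\,\omega(\varepsilon)$ at every time $s\le1$.

With (7), this yields $\tilde{\mathbb E}|r_n|^2\le C\varepsilon\big(\omega(\varepsilon)+1/N\big)$. Lemma 3, applied under $\tilde{\mathbb P}$, gives (6). ∎

## Appendix D. Asymptotic distribution of the particles

*Proof of Theorem 1.* Write $a_t:=F_N(\theta(t))$. By (5) and (6),
$$
a_{t+1}\le(1-\varepsilon)a_t+\varepsilon\big(F(Q)+C\omega(\varepsilon)+C/N\big).
$$
For $\varepsilon=1$ the first term is absent, so $a_t\le C$ for all $t\ge1$, even if $a_0=\infty$. Now take $\varepsilon<1$ and iterate from a time in $[1,2)$. Together with Lemma 2, this gives, for $T\ge2$,
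$$
F\big(Q^{n,N}(T)\big)\le a_T\le F(Q)+C\Big((1-\varepsilon)^{T-2}+\omega(\varepsilon)+\frac1N\Big).
$$
Let $\min(N,T)\to\infty$ and then $\varepsilon\to0$. We obtain $\limsup F(Q^{n,N}(T))\le F(Q)$.

This holds for every $Q\in\mathcal P_2(\mathbb R^J)$ with $F(Q)<\infty$, and $R$ conditioned on a ball is one such measure. It extends to every $Q$ with $F(Q)<\infty$, by conditioning $Q$ on growing balls and using dominated convergence. Therefore
$$
F\big(Q^{n,N}(T)\big)\longrightarrow F^*:=\inf_{\mathcal P(\mathbb R^J)}F.\tag{9}
$$

It remains to see that near-minimisers are close to each other. Let $F(Q)$ and $F(Q')$ be finite, put $\bar Q:=(Q+Q')/2$, and write $d_{\rm TV}(Q,Q'):=\sup_E|Q(E)-Q'(E)|$. Pinsker's inequality $\operatorname{KL}\ge2d_{\rm TV}^2$ and convexity of the squared norm give
$$
\begin{aligned}
d_{\rm TV}(Q,Q')^2&\le\operatorname{KL}(Q,\bar Q)+\operatorname{KL}(Q',\bar Q)\\
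&=\operatorname{KL}(Q,R)+\operatorname{KL}(Q',R)-2\operatorname{KL}(\bar Q,R)\\
&\le F(Q)+F(Q')-2F(\bar Q)\ \le\ F(Q)+F(Q')-2F^*.
\end{aligned}\tag{10}
$$
By (9) and (10), the laws $Q^{n,N}(T)$ are Cauchy in total variation as $\min(N,T)\to\infty$. Call their limit $Q^*$.

Their second moments are bounded by Lemma 1, so $Q^*\in\mathcal P_2(\mathbb R^J)$. Since $\|\phi(x)\|\le\sqrt K|x|$, the same bound and the Cauchy–Schwarz inequality give $\int\phi\,dQ^{n,N}(T)\to\int\phi\,dQ^*$. Lower semicontinuity of $\operatorname{KL}(\cdot,R)$ now yields $F(Q^*)=F^*$, and (10) shows that there is no other minimiser. As $L$ and $F$ differ by a constant, the theorem follows. ∎

## Appendix E. Discussion of the assumptions

Wild et al. do not list conditions on $V$ and $\kappa$ for their theorem. They refer to Theorem 2 of Veretennikov (2006), which belongs to the family of results for convex confinement (see the account in Cormier, 2022, Section 1). We have not checked its original wording. Instead, we verify (A1) and (A2) for the usual forms of such hypotheses, and for a much weaker recurrence condition. We keep the normalisation $\lambda_1=\lambda_2=1$.

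**Convex confinement with dominated interaction.** Let $V$ be $a$-strongly convex, and let $\nabla_1\kappa$ be $K$-Lipschitz in each argument with $K<a$. Then (A1) holds. By (3),
$$
|\kappa(x,y)-\kappa(x',y)|\le\sqrt K|x-x'|\big(\sqrt{\kappa(0,0)}+\sqrt K|y|\big),
$$
so $|\nabla_1\kappa(x,y)|\le C+K|y|$. Hence (A2) holds with $c=K$ and $\psi(x)=(a-K)|x|^2-C|x|$.

**Convex confinement with convex interaction.** Let $V$ be strongly convex, and let $\kappa(x,y)=k(x-y)$ with $k$ convex. Positive semi-definiteness gives $|k|\le k(0)$, so $k$ is constant. This is a special case of the previous one.

**Recurrence without convexity.** Let $V+\frac{K'}2|\cdot|^2$ be convex for some $K'$, and let $\nabla_1\kappa$ be Lipschitz. Then (A1) holds. If $\sup_y\langle b(x,y),x\rangle$ is bounded above and tends to $-\infty$ as $|x|\to\infty$, then (A2) holds with $c=0$.

In particular, for a kernel with bounded Lipschitz gradient, it suffices that
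$$
\liminf_{|x|\to\infty}\frac{\langle\nabla V(x),x\rangle}{|x|}>\sup|\nabla_1\kappa|.\tag{11}
$$
This covers the quartic double well with Gaussian prior and squared exponential kernel used by Wild et al., at every strength of repulsion.

Condition (11) also covers $V(x)=a\sqrt{1+|x|^2}$ with the same kernel and $a>\sup|\nabla_1\kappa|$. There the one-particle conditional distributions of $\Pi$ have exponential tails. Since a log-Sobolev inequality forces sub-Gaussian tails, they satisfy no such inequality.

Losses whose Hessian is unbounded below, as can happen for neural networks, fall outside (A1). They are also excluded by convex confinement and by the smoothness assumptions of Chen et al. (2022) and Nitanda et al. (2025).
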